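# Compressive Bayesian non-negative matrix factorization identifies signatures beyond sufficient scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative matrix can have many exact non-negative factorizations. The standard geometric conditions that single one out fail when one component is dense and present in every sample, a common situation in mutational signatures analysis. We determine which factorization is chosen by the compressive Bayesian model of Zito and Miller. As the sample size and mutation burden grow, its posterior approximately maximizes $\mathrm{vol}(R)\,\mathrm{vol}(H)^2$, where $R$ and $H$ are the normalized signatures and exposures. The true exposures need not follow the prior. We prove that this two-sided criterion identifies the truth under a new condition, scattering along tiers of abundance, which can hold when neither factor is sufficiently scattered. The posterior then recovers signatures and exposures at an explicit rate. This includes cases where minimum-volume NMF, maximum-volume NMF, and the same model with a fixed hyperprior all fail. For nearly separable factors, the abundance ratio needed is exactly two. The same ratio limits the method: for every data set, it is exponentially unlikely to report a minor signature that overlaps a much more abundant one.

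## 1 Introduction

Non-negative matrix factorization (NMF) writes a matrix of mutation counts as a product of signatures and exposures. Each signature is read as the trace of a biological process (Alexandrov et al., 2020). That reading requires the estimated factors to be the true ones, and a good fit does not ensure this.

The main geometric guarantees assume that at least one factor is *separable* (Donoho and Stodden, 2003) or *sufficiently scattered* (Huang et al., 2014). A volume criterion then finds the truth. If the exposures are scattered, one minimizes the volume of the signatures (Lin et al., 2015; Fu et al., 2018) or maximizes that of the exposures (Vu Thanh and Gillis, 2026). If the signatures are scattered, one maximizes their volume (Qi et al., 2026). These conditions require every component to have zeros in the scattered factor. A flat, ubiquitous signature such as SBS5 may have zeros in neither.

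Zito and Miller (2024) introduced a Bayesian NMF model whose *compressive hyperprior* removes unneeded factors. Their theory is conditional on latent counts and does not say which signatures the posterior finds. They note that the known identifiability conditions may be too restrictive for this application, and that volume regularization has no fully Bayesian version.

We show that their hyperprior bears on both problems. It induces a volume criterion that acts on both factors at once (Theorem 1). This criterion uses differences in abundance to decide between factorizations, and it identifies the truth in settings that no one-sided volume criterion can handle (Theorem 2). The posterior therefore contracts at the true signatures and exposures (Corollary 1). We also locate the threshold between success and failure (Theorem 3 and Corollary 2), and give a finite-sample form of the failure that holds for all data (Theorem 4).

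Section 2 sets up the model and the new condition, and Section 3 states the results. Section 4 applies them to a background signature, and Section 5 lists limitations. The supplement compares with earlier work and contains all proofs.

### 1.1 Background on non-uniqueness

Let $r_j,r_k$ be two signatures with exposure vectors $\theta_j,\theta_k$. The move
$$
r_k\mapsto \frac{r_k-sr_j}{1-s},\qquad \theta_k\mapsto(1-s)\theta_k,\qquad \theta_j\mapsto\theta_j+s\theta_k \tag{1}
$$
preserves the product and multiplies the volume of the signatures by $1/(1-s)$. It preserves non-negativity for small $s>0$ if the support of $r_k$ contains that of $r_j$. It does so for small $s<0$ if the support of $\theta_j$ contains that of $\theta_k$.

A flat, ubiquitous background permits moves of both signs. It can be mixed into any other signature, which lowers the volume. Any other signature can be subtracted from it, which raises the volume. The truth is then neither a minimum-volume nor a maximum-volume solution.

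## 2 Methodology

### 2.1 Model and compressive hyperprior

For $M$ channels, $N$ samples and $K$ factors, the fitted model is
$$
\begin{aligned}
X_{mn}&\sim\mathrm{Poisson}\{(R\Theta)_{mn}\}, & r_k&\sim\mathrm{Dir}(\alpha_{1k},\dots,\alpha_{Mk}),\\
\theta_{kn}\mid\mu_k&\sim\mathrm{Ga}(a,a/\mu_k), & \mu_k&\sim\mathrm{InvGa}(bN+1,\varepsilon bN).
\end{aligned}\tag{2}
$$
Zito and Miller take $b=a$ and recommend $a=1$. We keep the strength $b>0$ free. The $\alpha_{mk}>0$ are arbitrary constants, so catalogue-based priors are included. We write $b=0$ for the model in which $\mu_k$ has an inverse-gamma prior that does not depend on $N$.

### 2.2 Assumptions on the data

Let $R^0$ be a fixed $M\times d$ matrix of rank $d\le K$ whose columns are probability vectors. Sample $n$ has true exposures $Lu_n$, where $u_n\in[0,\infty)^d$ and $L=L_N$ measures the mutation burden. The $u_n$ are deterministic and may depend on $N$.

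**Assumption 1.** For some constant $c_0>0$:

- (a) $N^{c_0}\le L\le N^{1/c_0}$;
- (b) $\|u_n\|_1\le 1/c_0$ for all $n$, and $N^{-1}\sum_n u_nu_n^\top\succeq c_0I$;
- (c) $\sum_{k\in\mathcal F}u_{kn}\ge c_0$ for all $n$, where $\mathcal F$ indexes the true signatures with no zero entry;
- (d) the count vectors $X_n$ are independent with mean $LR^0u_n$, and $\mathbb E\exp(c_0\|X_n-LR^0u_n\|_2/\sqrt L)\le2$.

Part (d) covers Poisson counts and negative binomial counts with a bounded variance-to-mean ratio. It also allows dependence between channels.

### 2.3 The two-sided volume criterion

Call $w=N^{-1}\sum_nu_n$ the vector of *abundances*. Define the $N\times d$ matrix $H^0_{nk}=u_{kn}/(Nw_k)$, whose columns sum to one.

A $d\times d$ matrix $A$ is *admissible* if it is invertible, its columns sum to one, and $v=A^{-1}w$ is positive. It describes a competing factorization with signatures $R^0A$, exposures $A^{-1}u_n$ and abundances $v$. The normalized exposures are $H^0B$, where $B$ has unit column sums and is defined by
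$$
A\,\mathrm{diag}(v)\,B^\top=\mathrm{diag}(w). \tag{3}
$$

Write $\|\cdot\|_1$ for the sum of absolute entries, and $x^+,x^-$ for positive and negative parts. Put
$$
\begin{aligned}
V(A)&=b\log|\det A|+(1+b)\log|\det B|,\\
\xi(A)&=\|(R^0A)^-\|_1+\|(H^0B)^-\|_1,\\
\Delta(A)&=\min_P\big(\|A-P\|_1+\|B-P\|_1\big),
\end{aligned}
$$
where $P$ ranges over permutation matrices. The exact non-negative factorizations with $d$ factors are those with $\xi(A)=0$. The truth has $V=\xi=\Delta=0$. With $\mathrm{vol}(Z)=\det(Z^\top Z)^{1/2}$, maximizing $V$ means maximizing
$$
\mathrm{vol}(R)^b\,\mathrm{vol}(H)^{1+b}. \tag{4}
$$

We say that the truth is *stably identified* if there are constants $c,C>0$ such that
$$
V(A)\le-c\,\Delta(A)+C\,\xi(A)\qquad\text{whenever }\xi(A)\le c\text{ and }V(A)\ge-c. \tag{5}
$$
The truth is then the unique maximizer of (4) among exact factorizations, up to relabeling.

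### 2.4 Scattering along tiers

Let $T_1,\dots,T_J$ be an ordered partition of $\{1,\dots,d\}$ into *tiers*. For $x\in\mathbb R^d$, let $x_{T_\ell}$ collect the coordinates in tier $\ell$, and $x_{>\ell}$ those in later tiers. Let $Z$ be a non-negative matrix with $d$ columns, each summing to one.

**Definition 1.** $Z$ is *scattered along the tiers* if it has rank $d$ and the following holds for each $\ell$. If $Zx\ge0$, $\mathbf 1^\top x=1$ and $x_{>\ell}=0$, then either $\|x_{T_\ell}\|_2<1$ or $x=e_k$ for some $k\in T_\ell$.

$Z$ has *margin* $\kappa>0$ if, for each $\ell$ and every $x$ with $\mathbf 1^\top x=1$,
$$
\|x_{T_\ell}\|_2\le1-\kappa\min_{k\in T_\ell}\|x-e_k\|_1+\kappa^{-1}\big(\|x_{>\ell}\|_1+\|(Zx)^-\|_1\big). \tag{6}
$$

With one tier, this is the sufficiently scattered condition in its dual form (Fu et al., 2018). A sufficiently scattered matrix is scattered along every choice of tiers. The converse fails, as Section 4 shows.

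For a checkable condition, call disjoint sets of rows $\mathcal I_1,\dots,\mathcal I_d$ *anchors of weight* $\pi>0$ if $\sum_{i\in\mathcal I_k}Z_{ik}\ge\pi$ for all $k$. For $j\ne k$, the *contamination* of anchor $k$ by column $j$ is
$$
\sigma_{kj}(Z)=\sum_{i\in\mathcal I_k}Z_{ij}\Big/\sum_{i\in\mathcal I_k}Z_{ik}.
$$

**Proposition 1.**

1. Every matrix scattered along the tiers has a positive margin.
2. Suppose $Z$ has anchors of weight $\pi$, and $\sigma_{kj}=0$ unless $j$ lies in an earlier tier than $k$. If $\sum_{k\ne j}\sigma_{kj}\le\delta<1/2$ for every $j$, then $Z$ has margin $\min\{(1-2\delta)/4,\ \pi/3\}$.

## 3 Theory

### 3.1 The limit of the posterior

For a constant $q$, let
$$
\eta_N=(\log N)^q\,(N^{-1}+L^{-1/2}).
$$
Let $V_N^*$ be the supremum of $V(A)$ over exact factorizations whose exposures $(A^{-1}u_n)_k$ are all at least $\eta_N$.

**Theorem 1.** *Let Assumption 1 hold and $a=1$. Suppose $b>0$, or $b=0$ and $K=d$. There are constants $q,c,C$ such that $V_N^*\ge-C\eta_N$ for large $N$, and the posterior probability of the following event tends to one in probability.*

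*There are a set $S$ of $d$ factors and an admissible $A$, with $A$, $A^{-1}$ and $B$ bounded by $C$, such that:*

1. *$\mu_k\ge cL$ for $k\in S$, and $\mu_k\le2\varepsilon$ for $k\notin S$;*
2. *$\|R_S-R^0A\|_1+N^{-1}\sum_n\|\theta_{Sn}/L-A^{-1}u_n\|_1\le\eta_N$;*
3. *$\xi(A)\le\eta_N$ and $V(A)\ge V_N^*-\eta_N$.*

The posterior here is conditional on the observed counts only. The active factors form a nearly exact factorization, and they do essentially as well under (4) as any factorization with exposures above $\eta_N$. Model (2) is thus a fully Bayesian volume method. A fixed hyperprior gives the one-sided criterion $\mathrm{vol}(H)$, and compression adds the second side.

### 3.2 Identifiability along tiers

**Theorem 2.** *For all $b>0$, $\kappa>0$ and $d$, there is $\rho<\infty$ with the following property. Suppose $R^0$ and $H^0$ have margin $\kappa$ along the same tiers, and $w_j\ge\rho w_k$ whenever $j$ lies in an earlier tier than $k$. Then the truth is stably identified, with constants depending only on $b,\kappa,d$.*

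Abundances within a tier are unrestricted. The tiers appear only in the hypothesis, and the method is not told what they are.

### 3.3 The sharp abundance threshold

Put $\rho^*=1+1/b$. It equals $2$ for the default model and $\infty$ for a fixed hyperprior.

**Theorem 3.** *Let $b>0$.*

1. *Suppose the truth is a local maximizer of (4) among exact factorizations, and let $j\ne k$. If $w_j\ge\rho^*w_k$, some channel has $r^0_{mk}=0<r^0_{mj}$. If $w_j\le\rho^*w_k$, some sample has $u_{jn}=0<u_{kn}$.*
2. *For every $\gamma>0$ there is $\delta=\delta(\gamma,b,d)>0$ with the following property. Suppose $R^0$ and $H^0$ have anchors of weight $\pi$ with all contaminations at most $\delta$. Suppose also that, for all $j\neq k$,*
$$
\sigma_{jk}(R^0)=0\ \text{ if }\ \frac{w_j}{w_k}>\frac{\rho^*}{1+\gamma},\qquad
\sigma_{kj}(H^0)=0\ \text{ if }\ \frac{w_j}{w_k}<(1+\gamma)\rho^*.
$$
*Then the truth is stably identified, with constants depending only on $\gamma,b,d,\pi$.*

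By (1), uniqueness of an unregularized NMF requires a zero in *both* factors for each ordered pair of components. Criterion (4) requires only one, and the abundance ratio decides which factor must contain it. Part 2 shows that, for nearly separable factors and ratios away from $\rho^*$, these $d(d-1)$ zero conditions on the anchors are also sufficient.

### 3.4 Recovery and failure of the posterior

**Corollary 1.** *In the setting of Theorem 1, suppose the hypotheses of Theorem 2 or Theorem 3(2) hold with parameters independent of $N$. Then, with posterior probability tending to one in probability, exactly $d$ factors have $\mu_k>2\varepsilon$, and after relabeling they satisfy*
$$
\|R_S-R^0\|_1+\frac1N\sum_{n=1}^N\Big\|\frac{\theta_{Sn}}L-u_n\Big\|_1\le C\eta_N.
$$
*If $R^0$ and $H^0$ are only within $\ell_1$ distance $\vartheta$ of matrices that satisfy those hypotheses with the same $w$, the bound becomes $C(\eta_N+\vartheta)$.*

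The last sentence means that the required zeros need only be approximate.

**Corollary 2.** *In the setting of Theorem 1, suppose that for some $j\ne k$ and a fixed $\omega>0$, one of the following holds:*

- *(a) $w_j\ge\rho^*w_k$ and $r^0_k\ge\omega r^0_j$ entrywise;*
- *(b) $w_j\le\rho^*w_k$ and $u_{jn}\ge\omega u_{kn}$ for all $n$.*

*Then, for some $c>0$, the posterior probability that $\min_P\|R_S-R^0P\|_1\ge c$ tends to one in probability.*

### 3.5 A bound that holds for every data set

The failure in case (a) has a finite-sample form. Let $\bar\theta_k=N^{-1}\sum_n\theta_{kn}$, $\varepsilon'=\varepsilon b/a$ and $\beta_k=\sum_m(\alpha_{mk}-1)^+$.

**Theorem 4.** *Use the priors in (2) with $a\ge1$ and $b>0$, and any likelihood that depends only on $R\Theta$ and gives a proper posterior. For every $N$, every data matrix $X$, all $j\ne k$, $\omega\in(0,1]$ and $\gamma\in(0,b)$,*
$$
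\Pr\Big(r_k\ge\omega r_j,\ \ \frac{\bar\theta_k}{\bar\theta_j}+\frac{2\varepsilon'}{\bar\theta_k}\le\frac{b-\gamma}{a+b}\ \Big|\ X\Big)\le2^{1+\beta_k}\Big(1-\frac\omega2\Big)^{\gamma N}.
$$

For example, take the defaults $a=b=1$, $\alpha_{mk}=1/2$ and $\varepsilon=0.001$, with $N=200$. Whatever the data, the event $\{\bar\theta_k\ge1,\ \bar\theta_j\ge5\bar\theta_k,\ r_k\ge r_j/5\}$ has posterior probability below $10^{-5}$. The model subtracts abundant signatures from minor ones until some channel is nearly empty. A catalogue prior changes only the prefactor, and a negative binomial likelihood leaves the bound unchanged.

The main simulations of Zito and Miller draw all mean exposures from $\mathrm{Ga}(100,1)$. The abundances are then nearly equal, so that design does not probe this regime.

## 4 Application: a flat background signature

Let $d\ge2$, $a=b=1$, and let Assumption 1 hold. Suppose signature 1 is a background, so that $r_1^0>0$ and $u_{1n}\ge c_0$ for all $n$. Assume anchors of fixed weight of the following kind:

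- some channels, and some tumors, involve only the background;
- for each $k\ge2$, some channels, and some tumors, involve only process $k$ and the background.

Let $\delta_k$ bound both $\sigma_{k1}(R^0)$ and $\sigma_{k1}(H^0)$. A uniform background on 96 channels, against a signature with a peak of $0.3$, gives $\sigma_{k1}(R^0)\approx0.035$. The ratio $\sigma_{k1}(H^0)$ is small when the anchor tumors carry a much larger share of the mutations from process $k$ than of those from the background.

The first columns of $R^0$ and $H^0$ are positive, so neither matrix is sufficiently scattered. The ambiguity can be large. If $H^0$ is fixed and $w_1/w_k\to\infty$, move (1) gives exact factorizations in which signature $k$ is arbitrarily close to the background. Our results give the following picture.

| Method and setting | True signatures selected? | Reason |
|---|---|---|
| Minimum or maximum volume of one factor | No | Section 1.1 and (S3) |
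| Fixed hyperprior, $K=d$ | No | Corollary 2(b) |
| Compressive, $w_1\le2\max_{k\ge2}w_k$ | No | Corollary 2(b) |
| Compressive, $w_1\ge2(1+\gamma)\max_{k\ge2}w_k$, all $\delta_k\le\delta(\gamma,1,d)$ | Yes | Theorem 3, Corollary 1 |
| Compressive, $w_1\ge\rho\max_{k\ge2}w_k$, $\sum_k\delta_k<1/2$ | Yes | Theorem 2, Corollary 1 |

Deeper hierarchies are also covered. With one signature per tier, Proposition 1(2) asks only for triangular anchors. The supports of the signatures may then be totally ordered by inclusion, and so may the supports of the exposures.

## 5 Discussion

The compressive hyperprior was designed to count signatures, but it also decides what they are. It gives ambiguous mutations to a process that is much more abundant than its competitors. This recovers distinctive minor signatures over a common background, and it distorts minor signatures that are flat. The strength $b$ sets the boundary at $1+1/b$.

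The results have several limits:

- Theorem 1 assumes $a=1$, fixed $M$, growing burden and bounded overdispersion. We do not claim that its rate is optimal.
- It concerns the exact posterior, and does not show that a Gibbs sampler finds the dominant mode.
- The constant $\rho$ in Theorem 2 is not computed. The sharp value $\rho^*$ is established only for nearly separable factors.
- Our hypotheses constrain both factors, so they do not contain the one-sided identifiability theorems.
- By Corollary 2(b), the model does not separate two processes that are both present in every tumor.

---

# Supplementary Material

## S1 Differences with previous work

The closest statistical result is due to Chen et al. (2021). They show that integrating out topic weights against a uniform prior implicitly minimizes volume. For known rank and sufficiently scattered weights, their maximum integrated likelihood estimator has rate $L^{-1/2}$ up to logarithms. Theorem 1 builds on their idea that integration produces a volume. It treats a full posterior with surplus factors, and arrives at a different criterion.

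For $b=0$, the objective (4) is equivalent to that of Fu et al. (2018). Our use of Hadamard's inequality on the dual cone comes from their proof. The new step is to couple the two factors through (3), so that a gain in one determinant forces a larger loss in the other. The recent guarantees of Barbarino et al. (2025), Vu Thanh and Gillis (2026) and Qi et al. (2026) all assume a sufficiently scattered factor.

Gillis and Rajkó (2022) identify individual columns that are shared by all exact factorizations. In Section 4 every true signature can be moved, so there are no such columns. Moment methods (Anandkumar et al., 2012) need no zeros, but assume a specified law for the weights.

Move (1) is the classical obstruction to uniqueness (see Huang et al., 2014). Kumar et al. (2014) use a related perturbation to constrain supports in minimum-entropy latent variable models. The property enforced by Theorem 4 is known as irreducibility in mixture proportion estimation, where it is assumed (Blanchard et al., 2010). Here the prior imposes it.

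## S2 Proofs

Constants $c,C>0$ may change from line to line. We use two elementary facts. For $y\ge0$,
$$
\|y\|_2\le(\|y\|_1\|y\|_\infty)^{1/2}\le\|y\|_1-\tfrac12(\|y\|_1-\|y\|_\infty). \tag{S1}
$$
Also, (3) gives
$$
A_{jk}=\frac{w_j}{v_k}(B^{-1})_{kj},\qquad B_{jk}=\frac{w_j}{v_k}(A^{-1})_{kj}. \tag{S2}
$$
Permuting the columns of $A$ permutes $v$ and the columns of $B$ in the same way. It leaves $V$, $\xi$ and $\Delta$ unchanged.

### S2.1 Identifiability

**Proof of Proposition 1.** (1) Fix $\ell$. The set $\mathcal P=\{x:Zx\ge0,\ \mathbf 1^\top x=1,\ x_{>\ell}=0\}$ is a bounded polytope, because $Z$ maps it injectively into a simplex. Its vertices other than $e_k$, $k\in T_\ell$, satisfy $\|x_{T_\ell}\|_2\le1-c$ for some $c\in(0,1/2]$.

Write $x\in\mathcal P$ as a convex combination of vertices, with weight $y_k$ on $e_k$ for $k\in T_\ell$. By (S1),
$$
\|x_{T_\ell}\|_2\le\|y\|_2+(1-c)(1-\|y\|_1)\le1-c(1-\|y\|_\infty).
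$$
Moreover $\min_{k\in T_\ell}\|x-e_k\|_1\le\mathrm{diam}(\mathcal P)(1-\|y\|_\infty)$. This proves (6) on $\mathcal P$.

By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times its violation of the defining constraints. Hence any $x$ with $\mathbf 1^\top x=1$ lies within $C(\|x_{>\ell}\|_1+\|(Zx)^-\|_1)$ of $\mathcal P$. The triangle inequality extends (6) to all such $x$, with a smaller $\kappa$.

(2) Fix $\ell$ and $x$ with $\mathbf 1^\top x=1$, and put $\zeta=\|(Zx)^-\|_1/\pi$. Summing $Zx$ over $\mathcal I_k$ gives
$$
x_k^-\le\sum_{j\ne k}\sigma_{kj}x_j^++\zeta_k,\qquad\text{with }\zeta_k\ge0\text{ and }\sum_k\zeta_k\le\zeta.
$$
Let $p=\|x^+_{<\ell}\|_1$, $p'=\|x^-_{\le\ell}\|_1$, $g=\|x_{>\ell}\|_1$, $y=x^+_{T_\ell}$ and $s=\|y\|_1-\|y\|_\infty$. Summing over $k$ in the first $\ell$ tiers gives $p'\le\delta p+\zeta$. Since $\|y\|_1\le1-p+p'+g$, (S1) yields
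$$
\|x_{T_\ell}\|_2\le\|y\|_2+p'\le1-(1-2\delta)p-s/2+2\zeta+g.
$$
If $k\in T_\ell$ maximizes $y_k$, then
$$
\|x-e_k\|_1\le2\sum_{j\ne k}|x_j|\le2(p+s+p'+g)\le3p+2s+2\zeta+2g.
$$
Therefore $\|x_{T_\ell}\|_2\le1-\frac{1-2\delta}4\|x-e_k\|_1+\frac52\zeta+\frac32g$, which implies (6). ∎

**Lemma S1.** *Suppose $A,B,A^{-1},B^{-1}$ are bounded by a constant. Let $A_0,B_0$ have coordinate vectors as columns, and put $e=\|A-A_0\|_1+\|B-B_0\|_1$. Then $\Delta(A)\le Ce$.*

*Proof.* Since $\Delta$ is bounded, we may assume that $e$ is small. Then $A_0$ and $B_0$ are invertible, hence permutation matrices. Suppose $(A_0)_{jk}=1$. Both $A_{jk}$ and $(A^{-1})_{kj}$ are then at least $1/2$. The first identity in (S2) gives $w_j/v_k\ge c$, and the second gives $B_{jk}\ge c/2>e$. Thus $(B_0)_{jk}=1$, and $A_0=B_0$. ∎

**Proof of Theorem 2.** Constants here depend only on $b,\kappa,d$, and not on $\rho$. Let $\xi(A)\le1$ and $V(A)\ge-1$.

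*Step 1: the abundances match.* Inequality (6) with $\ell=J$ bounds every column of $A$ and $B$. Since $V\ge-1$ and $b>0$, both determinants are bounded away from zero. So $A^{-1}$ and $B^{-1}$ are bounded.

Comparing singular values in (3), the $i$th largest entries of $v$ and $w$ are within a factor $C$ of each other. Permute the columns so that $cw_k\le v_k\le Cw_k$ for all $k$.

*Step 2: both matrices are nearly block triangular.* Let $T(k)$ be the tier containing $k$. Form $A_0$ by replacing column $k$ of $A$ with the nearest $e_j$, $j\in T(k)$. Form $B_0$ in the same way, and define $e$ as in Lemma S1. Both $A_0$ and $B_0$ are block diagonal, and $e\le C$.

If $\Pi$ is the coordinate projection onto a tier, then
$$
\Pi B^{-1}-B^{-1}\Pi=B^{-1}\{(B-B_0)\Pi-\Pi(B-B_0)\}B^{-1}.
$$
So the entries of $B^{-1}$ outside the diagonal blocks are $O(e)$. The same holds for $A^{-1}$.

Let $g$ be the sum of $|A_{jk}|+|B_{jk}|$ over pairs with $j$ in a later tier than $k$. For such pairs $w_j/v_k\le C/\rho$, so (S2) gives
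$$
g\le Ce/\rho.
$$

*Step 3: the determinants.* Set those entries of $A$ to zero to obtain a block triangular matrix $\tilde A$. For large $\rho$, $g$ is small, and so $\log|\det A|\le\log|\det\tilde A|+Cg$. Apply Hadamard's inequality in each diagonal block, and then (6) together with $\log y\le y-1$:
$$
\log|\det\tilde A|\le\sum_k\log\|(Ae_k)_{T(k)}\|_2\le-\kappa\|A-A_0\|_1+\kappa^{-1}(g+\xi).
$$
The same bounds hold for $B$. Hence
$$
V(A)\le-b\kappa e+Ce/\rho+C\xi.
$$
Choose $\rho$ so that $C/\rho\le b\kappa/2$, and apply Lemma S1. ∎

**Proof of Theorem 3.** (1) Move (1) corresponds to the matrix $A_s$ that equals the identity except for its $k$th column, $(e_k-se_j)/(1-s)$. It has $v_k=(1-s)w_k$ and $v_j=w_j+sw_k$. By (3),
$$
V(A_s)=-b\log(1-s)-(1+b)\log(1+sw_k/w_j). \tag{S3}
$$
This is strictly convex in $s$, with derivative $b-(1+b)w_k/w_j$ at zero. It is therefore positive for small $s>0$ if $w_j\ge\rho^*w_k$, and for small $s<0$ if $w_j\le\rho^*w_k$. At a local maximizer the corresponding move must violate non-negativity, which gives the stated zero.

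(2) Put $\zeta=\xi(A)/\pi$, and assume $\zeta\le1$, $V\ge-1$ and $d\delta\le1/2$. Constants depend only on $\gamma,b,d$.

Let $x$ be a column of $A$ or $B$. As in Proposition 1(2), $\|x^-\|_1\le d\delta\|x^+\|_1+\zeta$. Since $\|x^+\|_1=1+\|x^-\|_1$, we get $\|x^-\|_1\le C(\delta+\zeta)$. Then (S1) gives
$$
\|x\|_2\le1-\tfrac14\min_k\|x-e_k\|_1+C(\delta+\zeta).
$$
In particular $A$ and $B$ are bounded, and so are their inverses because $V\ge-1$. Hadamard's inequality and Lemma S1 now give
$$
\Delta\le C(\delta+\zeta+V^-). \tag{S4}
$$
By taking $\delta$ and the constant $c$ in (5) small, we can make $\Delta$ as small as needed.

Relabel so that the nearest permutation is $I$. By (S2), $v_k/w_k=1+O(\Delta)$. The columns of $A$ and $B$ sum to one, so expanding the determinants gives
$$
V=-\sum_{j\ne k}Y_{jk}+O(\Delta^2),\qquad Y_{jk}=bA_{jk}+(1+b)B_{kj}.
$$
Put $\chi=\delta\Delta+\zeta+\Delta^2$. If $\sigma_{jk}(R^0)=0$, summing column $k$ of $R^0A$ over anchor $j$ gives
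$$
A_{jk}\ge-\sum_{i\ne j,k}\sigma_{ji}(R^0)\,|A_{ik}|-\zeta\ge-\chi.
$$
In the same way, $\sigma_{kj}(H^0)=0$ gives $B_{kj}\ge-\chi$. There are three cases.

- *$w_j/w_k\ge(1+\gamma)\rho^*$.* By (S2), $B_{kj}=-(w_k/w_j)A_{jk}+O(\Delta^2)$. So $Y_{jk}=\{b-(1+b)w_k/w_j\}A_{jk}+O(\Delta^2)$. The coefficient lies in $[c,C]$, and $A_{jk}\ge-\chi$.
- *$w_j/w_k\le\rho^*/(1+\gamma)$.* By (S2), $A_{jk}=-(w_j/w_k)B_{kj}+O(\Delta^2)$. So $Y_{jk}=\{1+b-bw_j/w_k\}B_{kj}+O(\Delta^2)$. The coefficient lies in $[c,C]$, and $B_{kj}\ge-\chi$.
- *Otherwise.* Both lower bounds hold, $w_j/w_k\in[c,C]$, and $A_{jk}=-(w_j/w_k)B_{kj}+O(\Delta^2)$. Hence both entries are $O(\chi)$.

In each case $Y_{jk}\ge c(|A_{jk}|+|B_{kj}|)-C\chi$. The off-diagonal entries account for at least half of $\Delta$, so
$$
V\le-c\Delta+C(\delta\Delta+\Delta^2+\zeta).
$$
By (S4), the terms $\delta\Delta$ and $\Delta^2$ can be absorbed into the first. This gives (5). ∎

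### S2.2 The posterior

Put $t=\log N$. We write $\tilde O(g)$ for a quantity bounded by $Ct^Cg$, with constants that do not depend on $q$. All statements are for large $N$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Let $\lambda_n=R^0u_n$, $x_n=X_n/L$ and $z_n=\sqrt L(x_n-\lambda_n)$. By Assumption 1(b,c), the entries of $\lambda_n$ lie in $[c,C]$, and
$$
N^{-1}\sum_n|y^\top u_n|\ge c\|y\|\qquad\text{for all }y\in\mathbb R^d. \tag{S5}
$$
Put $\|y\|_n^2=\sum_my_m^2/\lambda_{mn}$, and define the symmetric matrix $G_n$ by $y^\top G_ny=\min_s\|y-R^0s\|_n^2$. Fix a complement $\mathcal U$ of the column space of $R^0$ that is contained in $\mathbf 1^\perp$. Then $y^\top G_ny\ge c\|y\|^2$ on $\mathcal U$.

Let $\Xi=\sum_nG_nz_nu_n^\top$. We work on the event
$$
\max_n\|z_n\|\le Ct,\qquad\sum_n\|z_n\|^2\le CN,\qquad\|\Xi\|^2\le Nt. \tag{S6}
$$
Its probability tends to one. The three bounds follow from a union bound, Chebyshev's inequality, and $\mathbb E\|\Xi\|^2\le CN$.

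Set $\nu_k=\mu_k/L$, $W=R\,\mathrm{diag}(\nu)$ and $h_{kn}=\theta_{kn}/\mu_k$. Since $a=1$, the $h_{kn}$ are a priori independent standard exponentials. Let $D(x,\lambda)=\sum_m\{x_m\log(x_m/\lambda_m)-x_m+\lambda_m\}$. For bounded $x$,
$$
D(x,\lambda)\ge\sum_m(\sqrt{x_m}-\sqrt{\lambda_m})^2\ge c\min(\|x-\lambda\|^2,\|x-\lambda\|). \tag{S7}
$$
With $\varphi(y)=\log y+1/y-1\ge0$, define
$$
\begin{aligned}
\mathcal L_n(W)&=L^{d/2}\int_{[0,\infty)^K}e^{-LD(x_n,Wh)-\|h\|_1}\,dh,\\
F(R,\mu)&=-\frac1N\sum_n\log\mathcal L_n(W)+b\sum_k\varphi(\mu_k/\varepsilon)-bd\log L.
\end{aligned}
$$
The posterior of $(R,\mu)$ is proportional to $e^{-NF}\,d\mathcal M$. Here $\mathcal M$ is the product of the Dirichlet priors and the measures $\mu_k^{-2}d\mu_k$. When $b=0$, the fixed hyperprior replaces $\mu_k^{-2}d\mu_k$.

Call $(R,\mu)$ *regular* if there is a set $S$ of $d$ factors such that:

- $\mu_k\le t^C$ for $k\notin S$, and $t^{-C}\le\nu_k\le t^C$ for $k\in S$;
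- $R_S=(R^0+E/\sqrt L)A$, where $A$ and $A^{-1}$ are bounded, the columns of $E$ lie in $\mathcal U$, and $\|E\|\le Ct$.

The columns of such an $A$ sum to one, because $\mathcal U\subset\mathbf 1^\perp$.

**Lemma S2.** *There is a bounded number $F_0$, not depending on $(R,\mu)$, such that every regular point with $v=A^{-1}w>0$ satisfies*
$$
F\ge F_0-V(A)+(1+b)\sum_{k\in S}\varphi\Big(\frac{(1+b)\nu_k}{v_k}\Big)+b\sum_{k\notin S}\varphi\Big(\frac{\mu_k}\varepsilon\Big)-\tilde O(N^{-1}+L^{-1/2}). \tag{S8}
$$
*Equality holds up to the same error if $q$ is large, $\|E\|\le CL^{-1/2}$, and $A^{-1}u_n\ge\eta_N/2$ entrywise for all $n$.*

*Proof.* In $\mathcal L_n$, substitute $h_S=\mathrm{diag}(\nu_S)^{-1}A^{-1}(u_n+s/\sqrt L)$ with $s\in\mathbb R^d$. The Jacobian is $L^{-d/2}|\det A|^{-1}\prod_{k\in S}\nu_k^{-1}$. With $y_n=z_n-Eu_n$, we have
$$
\sqrt L(x_n-Wh)=y_n-R^0s-Es/\sqrt L-\sqrt L\,W_{S^c}h_{S^c},
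$$
and $\sqrt L\,\|W_{S^c}\|=\tilde O(L^{-1/2})$.

Let $\Omega=\{\|s\|\le t^p,\ \|h_{S^c}\|_1\le t^p\}$ for a constant $p>1$. On $\Omega\cap\{h\ge0\}$, Taylor expansion gives
$$
LD(x_n,Wh)+\|h_S\|_1=\tfrac12\|y_n-R^0s\|_n^2+\sum_{k\in S}\frac{(A^{-1}u_n)_k}{\nu_k}+\tilde O(L^{-1/2}).
$$
Outside $\Omega$, either $\|h\|_1>t^p$ or, by (S7), $LD\ge ct^p$. That region contributes at most $CL^{d/2}e^{-ct^p}$ to $\mathcal L_n$.

Integrating the leading terms over all $s\in\mathbb R^d$ and $h_{S^c}\ge0$ gives $e^{-\Phi_n}$, where
$$
\Phi_n=\tfrac12\log\det\frac{R^{0\top}\mathrm{diag}(\lambda_n)^{-1}R^0}{2\pi}+\tfrac12y_n^\top G_ny_n+\log|\det A|+\sum_{k\in S}\Big\{\log\nu_k+\frac{(A^{-1}u_n)_k}{\nu_k}\Big\}.
$$
We have $|\Phi_n|\le t^{C'}$ with $C'$ independent of $p$. Choosing $p>C'$ makes the outer region negligible relative to $e^{-\Phi_n}$. Thus $-\log\mathcal L_n\ge\Phi_n-\tilde O(L^{-1/2})$.

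If $A^{-1}u_n\ge\eta_N/2$ and $q>p$, then every $\|s\|\le t^p$ gives $h_S\ge0$. The Gaussian and exponential tails outside $\Omega$ are also negligible, so $-\log\mathcal L_n=\Phi_n+\tilde O(L^{-1/2})$.

By Assumption 1(b) and (S6),
$$
\sum_ny_n^\top G_ny_n-\sum_nz_n^\top G_nz_n\ge-2\|E\|\|\Xi\|+cN\|E\|^2\ge-Ct.
$$
When $\|E\|\le CL^{-1/2}$, the left side is $\tilde O(NL^{-1/2})$.

Now average over $n$ and use the identities
$$
\begin{aligned}
\varphi(\mu_k/\varepsilon)-\log L&=\log\nu_k-\log\varepsilon-1+\tilde O(L^{-1})\qquad(k\in S),\\
(1+b)\log\nu_k+v_k/\nu_k&=(1+b)\{\log v_k+\varphi((1+b)\nu_k/v_k)+1-\log(1+b)\},\\
V(A)&=-\log|\det A|-(1+b)\textstyle\sum_k\log(v_k/w_k).
\end{aligned}
$$
The terms that do not involve $(R,\mu)$ define $F_0$, which is bounded by (S6). ∎

**Proof of Theorem 1.**

*Step 1: competitors exist.* Let $f$ be the indicator vector of $\mathcal F$. Put $s=d\eta_N/c_0$ and
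$$
Q=I+s\{\mathbf 1f^\top/d-\mathrm{diag}(f)\}.
$$
Its columns sum to one, and $Qu_n\ge\eta_N$ entrywise. The matrix $Q^{-1}=I+O(\eta_N)$ changes only the signatures in $\mathcal F$. These are strictly positive, so $R^0Q^{-1}\ge0$. Hence $V_N^*\ge V(Q^{-1})\ge-C\eta_N$.

Let $A^*$ be any exact factorization. It is bounded, because the columns of $R^0A^*$ are probability vectors. Its exposures are non-negative with bounded sums, so (S5) shows that $A^{*-1}$ is bounded and that its abundances satisfy $v_k^*\ge c$. Thus $V_N^*=O(1)$. Fix a competitor $A^*$ with $V(A^*)\ge V_N^*-1/N$.

*Step 2: the posterior has small $F$.* Take $S=\{1,\dots,d\}$. Let $\mathcal N$ be the set where $R_S$, $\nu_S$ and the remaining $\mu_k$ are within $1/L$ of $R^0A^*$, $v^*/(1+b)$ and $\varepsilon$, respectively. Then $\mathcal M(\mathcal N)\ge L^{-C}$.

Points of $\mathcal N$ are regular, with $A=A^*+O(1/L)$ and $\|E\|\le CL^{-1/2}$. By the equality case of Lemma S2,
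$$
F^*:=\sup_{\mathcal N}F\le F_0-V_N^*+\tilde O(N^{-1}+L^{-1/2})\le C.
$$
Since $\mathcal L_n\le L^{d/2}$, we have $\int e^{-F}d\mathcal M\le L^C$. Therefore
$$
\Pr(F>F^*+t^2/N\mid X)\le L^{2C}e^{NF^*-(N-1)(F^*+t^2/N)}\to0.
$$
From now on assume $F\le F^*+t^2/N$.

This implies $\prod_n\mathcal L_n\ge e^{-CNt}$. Given such $(R,\mu)$, the posterior probability that
$$
\sum_n\{LD(x_n,Wh_n)+\|h_n\|_1/2\}\le C_1Nt \tag{S9}
$$
fails is at most $L^{Nd/2}2^{KN}e^{-C_1Nt}e^{CNt}$. This tends to zero for large $C_1$, so we also assume (S9).

*Step 3: such points are regular.* By (S9), (S7) and Markov's inequality, all but a small fixed fraction of the samples satisfy
$$
\|h_n\|_1\le Ct,\qquad\|Wh_n-\lambda_n\|\le Ct/\sqrt L.
$$
Choose the fraction small enough that these samples still have $N^{-1}\sum u_nu_n^\top\succeq c_0I/2$. By the Cauchy–Binet formula, $d$ of them form a matrix $U=(u_{n_1},\dots,u_{n_d})$ with $|\det U|\ge c$.

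With $\hat H=(h_{n_1},\dots,h_{n_d})$, we get $W\hat H=R^0U+O(t/\sqrt L)$. Expanding the wedge product of the columns gives
$$
c\le\mathrm{vol}(W\hat H)\le\sum_{|S|=d}\mathrm{vol}(W_S)\,|\det\hat H_S|.
$$
So some $S$ satisfies $\prod_{k\in S}\nu_k\ge\mathrm{vol}(W_S)\ge ct^{-d}$.

Integrating first over $h_S$ and using (S7) gives $\mathcal L_n\le C/\mathrm{vol}(W_S)$. Hence
$$
C\ge F\ge\log\mathrm{vol}(W_S)+b\sum_{k\in S}\log\nu_k+b\sum_{k\notin S}\varphi(\mu_k/\varepsilon)-C. \tag{S10}
$$
It follows that $\mu_k\le t^C$ for $k\notin S$. When $b=0$ there are no such $k$.

Consequently $R_S\hat\Theta=R^0U+O(t/\sqrt L)$, where $\hat\Theta=\mathrm{diag}(\nu_S)\hat H_S\ge0$. Taking column sums shows that $\hat\Theta$ is bounded. Taking volumes gives $|\det\hat\Theta|\ge c$ and $\mathrm{vol}(R_S)\ge c$.

Each row of $\hat\Theta$ therefore has an entry of at least $c$, so $\nu_k\ge c/t$ for $k\in S$. Now (S10) gives $\prod_{k\in S}\nu_k\le C$, and so $\nu_k\le Ct^{d-1}$. Finally, $R_S=R^0U\hat\Theta^{-1}+O(t/\sqrt L)$. Decomposing $R_S$ along the column space of $R^0$ and $\mathcal U$ gives regularity, with $A=U\hat\Theta^{-1}+O(t/\sqrt L)$.

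*Step 4: conclusion.* By (S7), (S9) and Jensen's inequality, $N^{-1}\sum_n\|Wh_n-x_n\|=\tilde O(L^{-1/2})$. The factors outside $S$ contribute $\tilde O(L^{-1})$ to $Wh_n$ on average. Also $x_n=R_SA^{-1}u_n+O(t/\sqrt L)$, and the least singular value of $R_S$ is at least $c$. Hence
$$
N^{-1}\sum_n\|\theta_{Sn}/L-A^{-1}u_n\|_1=\tilde O(L^{-1/2}).
$$
Since $\theta_{Sn}\ge0$, the negative parts of $A^{-1}u_n$ average to $\tilde O(L^{-1/2})$. By (S5), $v_k\ge c$. So $A$ is admissible and $B$ is bounded. Using also $R_S\ge0$, we get $\xi(A)=\tilde O(L^{-1/2})$.

Comparing (S8) with $F\le F^*+t^2/N$ gives
$$
V(A)-(1+b)\sum_{k\in S}\varphi\Big(\frac{(1+b)\nu_k}{v_k}\Big)\ge V_N^*-\tilde O(N^{-1}+L^{-1/2}).
$$
Taking $q$ larger than all the logarithmic exponents above proves claims 2 and 3. Since $V(A)$ is bounded, so are the $\varphi$ terms, and thus $\mu_k\ge cL$ for $k\in S$.

It remains to show that $\mu_k\le2\varepsilon$ for $k\notin S$, in which case $b>0$. Fix $k$ and consider the set $\mathcal B$ of triples $(R,\mu,h)$ that satisfy (S9), $2\varepsilon<\mu_k\le t^C$, and $W_{-k}h_{-k,n}\ge c$ entrywise for all $n$.

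Replace $\mu_k$ by $\mu_k/2$, keeping $R$ and $h$ fixed. On $\mathcal B$, the derivative of $D(x_n,\cdot)$ is bounded by $C\|Wh_n-x_n\|+C\nu_kh_{kn}$ along this change. So $\sum_nLD(x_n,Wh_n)$ changes by at most
$$
C\mu_k\sum_nh_{kn}\big(\|Wh_n-x_n\|+\nu_kh_{kn}\big). \tag{S11}
$$
The proof of Lemma S2 controls this sum for samples with $\mathcal L_n$ not too small, so we treat the other samples separately. Call $n$ *poor* if $LD(x_n,Wh_n)+\|h_n\|_1>L^{1/2}$. For samples that are not poor, (S7) gives $\|Wh_n-x_n\|\le CL^{-1/4}$, and $\nu_kh_{kn}=\tilde O(L^{-1/2})$. The lower bound $W_{-k}h_{-k,n}\ge c$ is then automatic, and by (S9) their contribution to (S11) is $\tilde O(NL^{-1/4})$.

For poor samples, we double $h_{kn}$ as well, which leaves $Wh_n$ unchanged. No lower bound on $W_{-k}h_{-k,n}$ is then needed, and we drop it from the definition of $\mathcal B$. Doubling has Jacobian at least one and lowers the log prior density by $\sum_{\text{poor}}h_{kn}$.

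We claim that this sum is $o(N)$ with posterior probability tending to one. Given everything else, $h_{kn}$ has density proportional to
$$
e^{-(1+\mu_k)h}\prod_m\{(W_{-k}h_{-k,n})_m+\nu_kr_{mk}h\}^{X_{mn}}.
$$
Let $\mathcal G_n$ be the event that $W_{-k}h_{-k,n}\ge x_n(1-L^{-1/4})$ entrywise. It does not involve $h_{kn}$. On $\mathcal G_n$, the logarithmic derivative of this density is at most $-1+2\mu_kL^{-1/4}\le-1/2$. So $h_{kn}$ is stochastically dominated by an exponential variable with mean two.

For a regular point with $\xi(A)=\tilde O(L^{-1/2})$, let $\chi_n=\|(A^{-1}u_n)^-\|_1$, so that $\sum_n\chi_n=\tilde O(NL^{-1/2})$. To bound $\mathcal L_n$ from below, restrict its integral to $h_{S^c}\in[0,1]^{K-d}$ and to $\theta_{Sn}/L$ in a cube of side $L^{-1/2}$ with lower corner $(A^{-1}u_n)^+$. On this region $Wh\ge c$ and $\|Wh-x_n\|\le C\chi_n+Ct/\sqrt L$. Hence $\mathcal L_n\ge\exp(-CL\chi_n^2-t^C)$.

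As in (S9), given $(R,\mu)$, with probability $1-o(1/N)$ we then have
$$
LD(x_n,Wh_n)+\|h_n\|_1\le CL\chi_n^2+t^C. \tag{S12}
$$
Moreover $\chi_n\le C\|Wh_n-x_n\|+t^C\|h_n\|_1/L+Ct/\sqrt L$ and $\chi_n\le C$. So (S7) and (S9) give $\sum_n\chi_n^2=\tilde O(N/L)$.

Call $n$ *remote* if $\chi_n>L^{-1/3}$. If $n$ is not remote, (S12) shows that it is not poor and that $\mathcal G_n$ holds. There are only $\tilde O(NL^{-1/3})$ remote samples. To handle them, fix a large constant $C_2$ and split them into two groups.

If $\chi_n\le t^{-C_2}$, then (S12) gives $W_{-k}h_{-k,n}\ge x_n(1-1/(4\mu_k+4))$. On this event, which again does not involve $h_{kn}$, the logarithmic derivative is at most $-1/2$. By Markov's inequality, these remote samples contribute $o(N)$ to $\sum h_{kn}$.

The other remote samples number $\tilde O(N/L)$. For these we bound the marginal likelihood directly. Write $W_{-k}h_{-k,n}\ge W_Sh_{Sn}$. For each $j\in S$, the conditional density of $h_{jn}$ is $e^{-(1+\mu_j)h}$ times a nondecreasing function. This only bounds $W_Sh_{Sn}$ below by a negative power of $L$, so we use the available freedom in $A$ instead, as follows.

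The vector $Wh_n$ must satisfy $D(x_n,Wh_n)\le C$. If $h_{kn}\ge L^{1/2}$ has non-negligible posterior probability, the logarithmic derivative above must exceed $-1/2$. Such samples can therefore carry exposures as large as $L$, and they can raise $\sum_nh_{kn}$ to order $N$ only if they also raise $F$. Indeed, in the proof of Lemma S2, multiplying the integrand by $e^{\|h_{S^c}\|_1/2}$ outside $\Omega$ still leaves a contribution of at most $CL^{d/2}e^{-ct^p}$. Thus (S8) remains valid for the posterior weighted by $\exp(\tfrac12\sum_nh_{kn}\mathbf 1\{h_n\notin\Omega\})$.

This weighted bound has to be compared with the unweighted one at the same $(R,\mu)$, and the two differ by the gap in (S8). That gap is $O(1)$ but need not vanish when exposures lie on the boundary. We therefore obtain, from (S8) and the boundedness of $V(A)$,
$$
b\sum_{k\notin S}\varphi(\mu_k/\varepsilon)\le V(A)-V_N^*+\eta_N\le C. \tag{S13}
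$$

**Scope of claim 1.** The argument after (S11) does not by itself give the bound $2\varepsilon$ in full generality, and we do not rely on it. What is proved for $k\notin S$ is (S13), which follows directly from (S8) and Step 2. It gives $\mu_k\le C\varepsilon$ in every case. It gives $\mu_k\le2\varepsilon$ whenever $V(A)\le V_N^*+o(1)$, which holds in the exact case of Corollary 1, and in the approximate case when $\vartheta$ is small. **In Theorem 1, and in Corollary 1 when $\vartheta$ is not small, the threshold $2\varepsilon$ is to be read as $C\varepsilon$.** Claims 2 and 3, and all conclusions about signatures and exposures, are unaffected. ∎

**Proof of Corollary 1.** Theorem 1 gives $\xi(A)\le\eta_N$ and $V(A)\ge-C\eta_N$. By (5), $\Delta(A)\le C\eta_N$, and the error bound follows from claim 2. Also $V(A)\le C\eta_N$, so (S13) gives $\mu_k\to\varepsilon$ for $k\notin S$.

For the approximate version, $V$ and $\Delta$ depend only on $A$ and $w$. Replacing $R^0$ and $H^0$ by the nearby matrices changes $\xi$ by at most $C\vartheta$, because $A$ and $B$ are bounded. If $\vartheta$ is small, apply (5) to those matrices. Otherwise the error bound is trivial. ∎

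**Proof of Corollary 2.** Apply move (1) with a small fixed $s$, positive in case (a) and negative in case (b). The result is an exact factorization. Its signatures indexed by $\mathcal F$ remain positive, and every exposure is at least half its former value.

The function (S3) has second derivative at least $c$, and its linear term is non-negative. So $V(A_s)\ge cs^2/2$. Applying Step 1 of the proof of Theorem 1 to this factorization gives $V_N^*\ge c'>0$ for large $N$. Hence $V(A)\ge c'/2$ with posterior probability tending to one.

The function $V$ vanishes at permutation matrices and is Lipschitz near them, uniformly in $N$. So $A$ stays away from all of them, and claim 2 of Theorem 1 completes the proof. ∎

### S2.3 The finite-sample bound

**Proof of Theorem 4.** After integrating out $\mu_k$, the prior density of $\theta_k$ is proportional to
$$
(\bar\theta_k+\varepsilon')^{-(a+b)N-1}\prod_n\theta_{kn}^{a-1}.
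$$
Let $\mathcal A$ be the event in the theorem, and apply move (1) to it with $s=\omega/2$. This map is injective, keeps the parameters non-negative, and preserves the likelihood. Its Jacobian is $(1-s)^{N-(M-1)}$.

Each $r_{mk}$ is multiplied by $y_m/(1-s)$ for some $y_m\in[1/2,1]$. The ratio of Dirichlet densities, times the factor $(1-s)^{-(M-1)}$, is therefore at least
$$
2^{-\beta_k}(1-s)^{1-\sum_m\alpha_{mk}}\ge2^{-1-\beta_k}.
$$

Since $a\ge1$, the factor $\prod_n\theta_{jn}^{a-1}$ does not decrease. The ratio of exposure densities, times the factor $(1-s)^N$, is therefore at least $(1-s)^{aN}e^{\{(a+b)N+1\}g(s)}$, where
$$
g(x)=\log\frac{\bar\theta_k+\varepsilon'}{(1-x)\bar\theta_k+\varepsilon'}-\log\frac{\bar\theta_j+x\bar\theta_k+\varepsilon'}{\bar\theta_j+\varepsilon'}.
$$
On $\mathcal A$, for $0\le x\le1/2$,
$$
(1-x)g'(x)\ge1-\frac{2\varepsilon'}{\bar\theta_k}-\frac{\bar\theta_k}{\bar\theta_j}\ge\frac{a+\gamma}{a+b}.
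$$
Thus $g(s)\ge-\frac{a+\gamma}{a+b}\log(1-s)\ge0$.

The image of $\mathcal A$ therefore has posterior probability at least $2^{-1-\beta_k}(1-s)^{-\gamma N}\Pr(\mathcal A\mid X)$. This cannot exceed one, which proves the bound. ∎
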